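# Sharp bounds for tangent solutions of restricted line and flat location problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We locate a line, or more generally a flat, in a finite-dimensional normed space so as to minimize the sum or the maximum of the weighted distances to given points. The flat must avoid the interior of a compact set $R$, and we assume that all unrestricted optima violate this condition. Schöbel showed that optimal lines in the plane are then tangent to $R$ for the vertical distance, but need not be for norms. We determine how much is lost by searching among tangents only. For lines in the plane and for hyperplanes we find the exact worst-case factor of every norm. It lies between $\sqrt2$ and $2$, and equals $\sqrt2$ only for Euclidean norms. For flats, taken over all norms and dimensions, the exact factor is $2$ for the median problem with convex $R$. It is $3$ for the center problem with convex $R$, and $3$ for both problems with arbitrary $R$. The examples approaching $3$ use random block norms of growing dimension.

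## 1 Introduction

In a restricted location problem the new facility has to stay outside a forbidden region. For convex objective functions such problems obey a boundary principle: if all unrestricted optima are forbidden, then the restricted optima lie on the boundary of the forbidden region (see [HN95]).

Schöbel [Sch99a] carried this principle over to the location of a line in the plane. For the vertical distance she proved that every optimal line is a tangent to the forbidden set, provided no unrestricted optimum is feasible (Theorems 7 and 10 there). She also gave a block norm example in which this conclusion fails. Accordingly, her candidate set for arbitrary norms also contains lines which do not touch the forbidden set. Her last section treats several forbidden regions and names higher dimensions as a further task. Hyperplanes and lines in space were subsequently studied, for instance, in [Sch99b, BJS02, Sch03]. We know of no earlier bound on the error of the boundary principle for these problems.

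In this paper we determine that error. Let $h^*$ be the unrestricted optimal value, $h_R$ the restricted optimal value, and $h_T$ the value of the best tangent. Suppose that the forbidden set $R$ is compact and that no unrestricted optimum is feasible. For lines in the plane and for hyperplanes we compute the supremum of $h_T/h_R$ for each individual norm. For flats of any dimension and for any norm we prove the following upper bounds on $h_T$.

| | median problem | center problem |
|---|---|---|
| $R$ convex | $h_R+h^*$ | $h_R+2h^*$ |
| $R$ arbitrary | $2h_R+h^*$ | $2h_R+h^*$ |

Our main construction shows that, over all norms and dimensions, none of these bounds can be improved for any ratio $h^*/h_R\in(0,1)$. The bound $h_R+h^*$ is already sharp in the plane. For the other three entries the dimension of our examples tends to infinity.

The classical boundary principle is proved by walking from a restricted to an unrestricted optimum inside a level set. For flats, level sets can be badly disconnected: in $\mathbb R^{2k}$, every path between two flats of value at most $1$ may have to reach a value of order $\sqrt k/\log k$. The bounds in the table therefore need other arguments, and two of these rest on the Borsuk–Ulam theorem.

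Section 2 contains the definitions and tools. Lines in the plane and hyperplanes are treated in Section 3. Section 4 proves the upper bounds for flats, and Section 5 gives the matching examples. Level sets and open questions are discussed in Section 6.

## 2 Problem description and basic concepts

### 2.1 Locating flats

Let $\gamma$ be a norm on $\mathbb R^n$ with unit ball $B$ and dual norm $\gamma^\circ$. For an affine function $u$, we write $\gamma^\circ(u)$ for the dual norm of its linear part. A $k$-flat is an affine subspace of dimension $k$, where $1\le k\le n-1$. The distance from a point $A$ to a flat $L$ is $d(A,L)=\min_{P\in L}\gamma(A-P)$.

Given existing facilities $A_1,\dots,A_M$ with weights $w_m>0$, the median and the center objective are
$$f(L)=\sum_m w_m\,d(A_m,L),\qquad g(L)=\max_m w_m\,d(A_m,L).$$
The letter $h$ stands for either of them.

Let $R\subseteq\mathbb R^n$ be compact. A $k$-flat is *feasible* if it misses $\operatorname{int}(R)$. It is a *tangent* if it is feasible and meets $R$. An instance is *blocked* if no unrestricted minimizer of $h$ is feasible.

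For a blocked instance, let $h^*$, $h_R$ and $h_T$ be the minima of $h$ over all $k$-flats, the feasible ones and the tangents, respectively. These families are closed, tangents exist by Lemma 1 below, and $h$ is continuous with compact level sets. So the minima are attained, and $h^*<h_R\le h_T$.

We call a bound $h_T\le a\,h_R+b\,h^*$ *sharp* for a class of instances if, for all $r\in(0,1)$ and $\varepsilon>0$, the class contains a blocked instance with
$$h^*\le r,\qquad h_R\le 1,\qquad h_T\ge a+br-\varepsilon .$$

### 2.2 Paths of flats and two topological results

**Lemma 1** *Let $L(t)$, $0\le t\le1$, be a continuous path of $k$-flats with one feasible and one infeasible end. Then some $L(t)$ is a tangent.*

Proof: The parameters with $L(t)\cap\operatorname{int}(R)\ne\emptyset$ and those with $L(t)\cap R=\emptyset$ form disjoint open sets. If there were no tangent, both would be nonempty and they would cover $[0,1]$. QED

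**Lemma 2** *Let $\varphi$ be an affine function on a $k$-flat $L$, and let $e$ be a vector outside the direction space of $L$. Then $L(t)=\{y+t\varphi(y)e:y\in L\}$, $0\le t\le 1$, is a continuous path of $k$-flats, and*
$$d(A,L(t))\le\gamma(A-Y)+|\varphi(Y)|\,\gamma(e)\qquad\text{for all }A\in\mathbb R^n,\ Y\in L .$$

Proof: The affine map $y\mapsto y+t\varphi(y)e$ is injective on $L$ and moves $Y$ by at most $|\varphi(Y)|\gamma(e)$. QED

The next result is due to Krein, Krasnosel'skii and Milman (see [Kat76, Lemma IV.2.3]).

**Theorem 1** *If $E$ and $F$ are linear subspaces of a finite-dimensional normed space and $\dim E>\dim F$, then $E$ contains a unit vector at distance $1$ from $F$.*

We also need the known set-valued form of the Borsuk–Ulam theorem.

**Theorem 2** *Let $\Gamma$ assign a nonempty convex subset of $\mathbb R^k$ to each point of the sphere $S^k$, and let the graph of $\Gamma$ be compact. Then $\Gamma(x)\cap\Gamma(-x)\neq\emptyset$ for some $x$.*

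Indeed, by [Cel69] every neighborhood of the graph of $\Gamma$ contains the graph of a continuous map. One applies the classical theorem to these maps and passes to the limit.

## 3 The exact factor for lines in the plane and for hyperplanes

In this section $k=n-1$. For $\gamma^\circ(u)=\gamma^\circ(v)=1$ put
$$\mu(u,v)=\min_{0\le t\le1}\gamma^\circ((1-t)u+tv),$$
and define $\tau(\gamma)$ by
$$\frac1{\tau(\gamma)}=\min_{\gamma^\circ(u)=\gamma^\circ(v)=1}\ \max\{\mu(u,v),\mu(u,-v)\}.$$
The quantity $\mu$ also occurs in [BC06]. The constant $\tau$ is a relative of the James constant, and the proof of $\tau\ge\sqrt2$ below is the usual one for that constant (see [GL90]).

We use the following known characterization (see [JW06]). Suppose that all unit vectors $u,v$ with $\|u+v\|=\|u-v\|$ satisfy $\|u+\lambda v\|\ge1$ for every real $\lambda$. Then the norm is Euclidean, that is, it comes from an inner product.

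**Lemma 3** *We have $\sqrt2\le\tau(\gamma)\le2$. The lower bound is attained if and only if $\gamma$ is Euclidean. For $n=2$ the upper bound is attained if and only if $B$ is a parallelogram.*

Proof: Given $u,v$, choose $x,y\in B$ with $\langle u,x\rangle=\langle v,y\rangle=1$. Replacing $(v,y)$ by $(-v,-y)$ if necessary, assume that $\alpha=\langle u,y\rangle+\langle v,x\rangle\ge0$. Evaluation at $(1-t)x+ty$ gives
$$\gamma^\circ((1-t)u+tv)\ge(1-t)^2+t^2+t(1-t)\alpha\ge\tfrac12 .$$
Hence $\tau\le2$.

If $\tau=2$, an extremal pair has $\alpha=0$, so the estimate applies to both signs of $v$. Equality forces $t=\frac12$ and $\gamma^\circ(u\pm v)=1$. The dual unit sphere then contains the vertices $\pm u\pm v$ of a parallelogram and the midpoints of its sides. For $n=2$ the dual ball is this parallelogram, so $B$ is a parallelogram too. Conversely, if the dual ball is a parallelogram, the midpoints of two adjacent sides give $\tau=2$.

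By continuity there are unit vectors with $\gamma^\circ(u+v)=\gamma^\circ(u-v)=:s$. Call such a pair *balanced*. It satisfies $\mu(u,\pm v)\le s/2$. The pair $(u\pm v)/s$ is balanced too, with $2/s$ in place of $s$. Thus $1/\tau\le\min\{s/2,1/s\}\le1/\sqrt2$. For a Euclidean norm equality holds, since one of $\pm v$ makes an angle of at most $\pi/2$ with $u$.

Finally let $\tau=\sqrt2$. Then $s=\sqrt2$ for every balanced pair, and we claim that $\mu(u,v)=1/\sqrt2$. Otherwise $\mu(u,v')<1/\sqrt2$ for
$$v'=(v+\delta u)/c,\qquad c=\gamma^\circ(v+\delta u),$$
with small $\delta>0$. From $(1+\delta)v=(v+\delta u)+\delta(v-u)$ we get $c\ge1+\delta-\sqrt2\,\delta$, so $1+\delta+c>2$. The point $(u-v)/(1+\delta+c)$ lies on the segment from $u$ to $-v'$. Hence also $\mu(u,-v')<1/\sqrt2$, a contradiction.

Applied to the pair $(u\pm v)/\sqrt2$, the claim gives $\gamma^\circ(u+\lambda v)\ge1$ for $|\lambda|\le1$. By convexity this holds for all $\lambda$. So $\gamma^\circ$, and hence $\gamma$, is Euclidean. QED

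**Theorem 3** *Let $k=n-1$. Every blocked instance satisfies $h_T\le\tau(\gamma)h_R$. For every norm and both objectives this factor is best possible, even for $2n$ facilities of weight $1$ and a convex polytope $R$, which is a triangle if $n=2$.*

Proof: Write an unrestricted and a restricted optimum as $L_i=\{u_i=0\}$, $i=0,1$, with $u_i$ affine and $\gamma^\circ(u_i)=1$. For a suitable sign of $u_1$, the functions $u_t=(1-t)u_0+tu_1$ satisfy $\gamma^\circ(u_t)\ge1/\tau$. The hyperplanes $L(t)=\{u_t=0\}$ then satisfy
$$d(A,L(t))=\frac{|u_t(A)|}{\gamma^\circ(u_t)}\le\tau\big((1-t)\,d(A,L_0)+t\,d(A,L_1)\big),$$
and Lemma 1 gives the upper bound.

For the example, let $u,v$ attain the minimum defining $\tau$. They are linearly independent, so we can use coordinates with $x_1=\langle u,x\rangle$ and $x_2=\langle v,x\rangle$. Let $\nu_\pm=(1-t_\pm)u\pm t_\pm v$ attain $\mu(u,\pm v)$. Then $0<t_\pm<1$. Let $T$ be the triangle with vertices
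$$(0,2),\qquad\Big(-\frac{t_+}{1-t_+},1\Big),\qquad\Big(\frac{t_-}{1-t_-},1\Big).$$
Its two tangents through the origin have normals $\nu_\pm$. Put $C=T\times[-1,1]^{n-2}$ and $R=\lambda C$, where $\lambda$ will tend to infinity.

Fix $r\in(0,1)$. Take the facilities $\pm re_1/2$ and $\pm e_2/2$ for the median problem, and the four points $\pm re_1\pm e_2$ for the center problem. In both cases add $\pm\lambda e_j$ for $j\ge3$. The hyperplane $x_1=0$ has value $r$. The hyperplane $x_2=0$ is feasible and has value $1$. Any hyperplane $\langle\nu,x\rangle=c$ with $\gamma^\circ(\nu)=1$ has value at least
$$\max\{r|\nu_1|+|\nu_2|,\ |c|,\ \lambda|\nu_3|,\dots,\lambda|\nu_n|\}.$$

Consider hyperplanes $H_\lambda$ of bounded value as $\lambda\to\infty$. Along a subsequence their normals converge to some $\nu=(\nu_1,\nu_2,0,\dots,0)$. Then $\lambda^{-1}H_\lambda$ converges to $\nu^\perp$, and $\liminf h(H_\lambda)\ge r|\nu_1|+|\nu_2|$.

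If the $H_\lambda$ are unrestricted optima, then
$$r|\nu_1|+|\nu_2|\le r=r\gamma^\circ(\nu)\le r(|\nu_1|+|\nu_2|).$$
So $\nu_2=0$, and $\nu^\perp$ meets $\operatorname{int}(C)$. Hence the instance is blocked for all large $\lambda$.

If the $H_\lambda$ are best tangents, their values are at most $2$, and $\nu^\perp$ is a tangent to $C$. Up to sign, $\nu$ is then one of $\nu_\pm/\gamma^\circ(\nu_\pm)$. Hence $\liminf h_T\ge r\tau$, and we let $r\to1$. QED

For the rectangular distance in the plane, the last step has $|\nu_1|=|\nu_2|=1$ and gives $\liminf h_T\ge1+r$. We record this for later use.

**Corollary 1** *For lines in the plane with rectangular distance, and for all $r\in(0,1)$ and $\varepsilon>0$, there is a blocked median instance in which $R$ is a triangle, $h^*\le r$, $h_R\le1$ and $h_T\ge1+r-\varepsilon$.*

## 4 Generalization to flats

In this section we fix a blocked instance with arbitrary $n$, $k$ and $\gamma$. Let $L_0$ be an unrestricted optimum, $L_1$ a restricted optimum, and $P\in L_0\cap\operatorname{int}(R)$. Let $X_m\in L_0$ and $Y_m\in L_1$ be points nearest to $A_m$.

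For the first bound we do not move $L_1$ all the way to $L_0$. It is enough to reach the point $P$.

**Theorem 4** *For both objectives, every blocked instance satisfies $h_T\le2h_R+h^*$.*

Proof: The affine hull $H$ of $L_1\cup\{P\}$ has dimension $k+1$. By Theorem 1, its direction space contains a unit vector $e$ at distance $1$ from the direction space of $L_0$. By the Hahn–Banach theorem there is an affine function $v$ with $v=0$ on $L_0$, $\gamma^\circ(v)=1$ and $v(x+e)=v(x)+1$.

Let $u$ be an affine function on $H$ with zero set $L_1$. Choose its sign so that it does not decrease in direction $e$. The function $u_t=(1-t)u+tv$ has slope at least $t$ in direction $e$. Hence the sets $L(t)=\{x\in H:u_t(x)=0\}$ form a continuous path of $k$-flats from $L_1$ to a flat through $P$.

Since $u_t(Y_m)=tv(Y_m)$, a step of length at most $|v(Y_m)|$ in direction $\pm e$ leads from $Y_m$ to $L(t)$. Moreover,
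$$|v(Y_m)|\le\gamma(Y_m-X_m)\le d(A_m,L_1)+d(A_m,L_0).$$
Thus $d(A_m,L(t))\le2d(A_m,L_1)+d(A_m,L_0)$, and Lemma 1 completes the proof. QED

One can also start at $L_0$ and move it into a hyperplane which has $R$ on one side.

**Lemma 4** *Let $u$ be a nonconstant affine function with $u\ge0$ on $R$, and put $D_m=d(A_m,L_0)+|u(X_m)|/\gamma^\circ(u)$. Then $h_T\le\sum_m w_mD_m$ for the median problem, and $h_T\le\max_m w_mD_m$ for the center problem.*

Proof: For $\delta>0$, choose $e$ outside the direction space of $L_0$ with $u(x+e)=u(x)+1$ and $\gamma(e)\le(1+\delta)/\gamma^\circ(u)$. Apply Lemma 2 to $L_0$ with $\varphi=-u$. The path ends inside $\{u=0\}$, hence at a feasible flat. Along the path, $d(A_m,L(t))\le(1+\delta)D_m$. Apply Lemma 1 and let $\delta\to0$. QED

**Theorem 5** *Let the instance be blocked and let $R$ be convex. Then*

1. *$h_T\le h_R+2h^*$ for the center problem,*
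2. *$h_T\le h_R+h^*$ for the median problem.*

Proof:

ad 1. Since $L_1$ misses $\operatorname{int}(R)$, there is an affine function $u$ with $\gamma^\circ(u)=1$ which vanishes on $L_1$ and is nonnegative on $R$. Then $|u(X_m)|\le d(A_m,L_0)+d(A_m,L_1)$, and Lemma 4 applies.

ad 2. Suppose that $h_T>h_R+h^*+c$ with $c>0$. Put $\alpha=h^*+c$ and $\beta=h_R+c$. Let $\mathcal U$ be the set of affine functions $u$ with $u\ge0$ on $R$ and $u(P)=1$. This set is convex, and it is compact because $P\in\operatorname{int}(R)$. By Lemma 4,
$$\sum_m w_m|u(X_m)|\ge\beta\,\gamma^\circ(u)\qquad\text{for all }u\in\mathcal U. \tag{1}$$

For an affine function $\varphi$ on $L_1$, define
$$\|\varphi\|=\sum_m w_m|\varphi(Y_m)|,\qquad C_\varphi=\{y+e:\ y\in L_1,\ \gamma(e)\le\varphi(y)\}.$$
The set $C_\varphi$ is convex. We claim that it misses $\operatorname{int}(R)$ if $\|\varphi\|\le\alpha$.

Indeed, suppose that such a point $y+e$ lies in $\operatorname{int}(R)$. As $L_1$ is feasible, $e$ is outside its direction space, and so $\varphi(y)>0$. Lemma 2 with the vector $e/\varphi(y)$ gives a path from $L_1$ to a flat through $y+e$. All values on this path are at most $h_R+\alpha<h_T$, contradicting Lemma 1.

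If $\varphi\ne0$, then $P\in C_{\lambda\varphi}$ for some real $\lambda$. The claim therefore also shows that $\|\cdot\|$ is a norm. So $S=\{\varphi:\|\varphi\|=\alpha\}$ is a centrally symmetric sphere of dimension $k$. For $\varphi\in S$ let
$$\Gamma(\varphi)=\{u\in\mathcal U:\ u=-\nu\varphi\text{ on }L_1\text{ for some }\nu\ge\gamma^\circ(u)\}.$$
These sets are convex. The graph of $\Gamma$ is compact, since $\nu=\|u|_{L_1}\|/\alpha$ depends continuously on $u$.

We show that $\Gamma(\varphi)\neq\emptyset$. If $\varphi$ is a negative constant, take $u\equiv1$. Otherwise $C_\varphi\ne\emptyset$, and some nonconstant affine function $u$ is nonpositive on $C_\varphi$ and nonnegative on $R$. Thus $u(y)+\gamma^\circ(u)\varphi(y)\le0$ for all $y\in L_1$ with $\varphi(y)\ge0$. The affine Farkas lemma yields $\lambda,\kappa\ge0$ with
$$u+\gamma^\circ(u)\varphi=-\lambda\varphi-\kappa\quad\text{on }L_1.$$
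Hence $(u+\kappa)/(u(P)+\kappa)\in\Gamma(\varphi)$.

The affine functions on $L_0$ with value $1$ at $P$ form an affine space of dimension $k$. We may therefore apply Theorem 2 to the restrictions to $L_0$. It gives $\varphi\in S$, $u\in\Gamma(\varphi)$ and $u'\in\Gamma(-\varphi)$ with $u=u'$ on $L_0$. Put
$$p_m=\varphi(Y_m),\qquad q_m=u(X_m)=u'(X_m),\qquad q=\sum_m w_m|q_m|.$$
For suitable $\nu\ge\gamma^\circ(u)$ and $\nu'\ge\gamma^\circ(u')$ we have
$$u(X_m)-u(Y_m)=q_m+\nu p_m,\qquad u'(X_m)-u'(Y_m)=q_m-\nu'p_m .$$
For each $m$, one of these two sums has no cancellation. The corresponding function $\tilde u\in\{u,u'\}$ satisfies
$$\gamma^\circ(\tilde u)\,\gamma(X_m-Y_m)\ge|q_m|+\gamma^\circ(\tilde u)|p_m|.$$
It is not constant, for then $q_m=1$ while the left side vanishes. So (1) gives $q>0$ and
$$\gamma(X_m-Y_m)\ge|p_m|+\beta|q_m|/q .$$
Summing with the weights, we obtain $h^*+h_R\ge\sum_m w_m\gamma(X_m-Y_m)\ge\alpha+\beta$, a contradiction. QED

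## 5 Lower bounds from block norms

By Corollary 1, the second bound of Theorem 5 is sharp. For the other bounds we construct instances in which every flat of small value resembles one of two prescribed subspaces.

The unit ball will be a random polytope. The method of controlling all linear maps on such a polytope by a net argument goes back to Gluskin [Glu81]. Random polytopes of this kind were applied to Kolmogorov widths in [OO13]. The additivity of costs in Lemma 7 is modelled on the Daugavet equation $\|I+T\|=1+\|T\|$ (see [KSSW00]).

### 5.1 The instance

Let $k$ be large, and put
$$n=2k,\qquad N=k^{10},\qquad\Delta=\sqrt k\,\log k,\qquad\theta=k^{-1/3}.$$
The symbol $\mathbf E$ denotes the average over $j=1,\dots,N$, and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. All terms $o(1)$ tend to zero as $k\to\infty$, uniformly in the flats and indices concerned.

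**Lemma 5** *For large $k$ there are vectors $b_j=(\xi_j,\eta_j)\in\{\pm1\}^k\times\{\pm1\}^k$, $j=1,\dots,N$, with the following properties.*

*(a) The matrix $W=\mathbf E\,b_jb_j^T$ satisfies $\|W-I\|\le2k^{-3}$, and $\mathbf E|\langle u,b_j\rangle|\ge|u|/6$ for all $u$.*

*(b) $|\langle\xi_j,\xi_l\rangle|\le\Delta$ and $|\langle\eta_j,\eta_l\rangle|\le\Delta$ for $j\ne l$.*

*(c) For every $n\times n$ matrix $U$ with $\|U\|\le1$, all but at most $2k^3$ indices $j$ satisfy*
$$|\langle Ub_j,b_l\rangle-\delta_{jl}\operatorname{tr}U|\le\Delta\qquad\text{for all }l .$$

We call the indices in (c) *regular* for $U$.

Proof: Choose all signs independently and uniformly. We show that each property holds with probability tending to $1$.

ad (a). By Hoeffding's inequality, each of the $O(k^4)$ empirical moments of degree $2$ or $4$ is within $k^{-4}$ of its expectation, except with probability $2e^{-k^2/2}$. This gives the bound on $W$. For $|u|=1$ it also gives $\mathbf E\langle u,b_j\rangle^2\ge\frac12$ and $\mathbf E\langle u,b_j\rangle^4\le3+4k^{-2}\le4$. By Hölder's inequality, $\mathbf E|\langle u,b_j\rangle|\ge(\frac12)^{3/2}/2>\frac16$.

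ad (b). Each of the fewer than $2N^2$ inequalities fails with probability at most $2e^{-\Delta^2/(2k)}$.

ad (c). Fix $U$. Call $(j,l)$ *bad* if the expression in (c) exceeds $\Delta/2$. We bound the probability of this event over the choice of $b_j$ alone.

For $l\ne j$ we use Hoeffding's inequality and $|U^Tb_l|^2\le2k$. For $l=j$ we use $\|U\|_F^2\le2k$ and the Hanson–Wright inequality [RV13]. For a random sign vector $b$ it states that
$$\Pr\big(|\langle Ub,b\rangle-\operatorname{tr}U|>s\big)\le2\exp\big(-c\min\{s^2/\|U\|_F^2,\ s/\|U\|\}\big),$$
where $c>0$ is absolute. In both cases the probability is at most $2e^{-c'\log^2k}$ with an absolute $c'>0$.

Given $b_1,\dots,b_{j-1}$, the probability that $(j,l)$ is bad for some $l\le j$ is thus at most $1/(2N)$. The probability that this happens for $k^3$ indices $j$ is at most $\binom N{k^3}(2N)^{-k^3}\le2^{-k^3}$. Exposing the vectors in reverse order gives the same bound for $l\ge j$.

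The unit ball of the operator norm has a $(1/k)$-net with at most $(1+2k)^{4k^2}$ elements, so a union bound covers the whole net. Passing from $U$ to a nearest net point changes the expression in (c) by at most $4\le\Delta/2$. QED

Let $\gamma$ be the block norm with unit ball $B=\operatorname{conv}\{\pm b_j\}$. By (a),
$$\gamma^\circ(u)=\max_j|\langle u,b_j\rangle|\ge|u|/6,\qquad\gamma(x)\le6|x|. \tag{2}$$

Let $\Theta$ be a diagonal $k\times k$ matrix with diagonal entries in $[\theta,1]$, and define
$$J(\xi,\eta)=(\Theta^{-1}\eta,\ \Theta\xi).$$
Then $J^2=I$ and $\|J\|\le1/\theta$. For $\sigma=\pm1$, the range of $J+\sigma I$ is the $k$-dimensional subspace $L_\sigma=\{(y,\sigma\Theta y):y\in\mathbb R^k\}$.

Fix $\rho\in[0,1)$. The existing facilities are the $2N$ points $\pm a_j$, where
$$a_j=(J+\rho I)b_j=(J+\sigma I)b_j-(\sigma-\rho)b_j. \tag{3}$$
All weights are $1/(2N)$ for the median problem and $1$ for the center problem. By (2) we have $\gamma(a_j)=O(k)$, and (3) gives
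$$h(L_\sigma)\le1-\sigma\rho. \tag{4}$$

For a linear subspace $L$ we have $f(L)=\mathbf E\,d(a_j,L)\le g(L)$. If the flat $L'$ is a translate of $L$, then $d(a,L')+d(-a,L')\ge2\max\{d(a,L),d(0,L')\}$ for every $a$. Consequently
$$f(L)\le h(L)\le h(L'),\qquad|d(x,L')-d(x,L)|\le h(L')\quad\text{for all }x. \tag{5}$$

### 5.2 Subspaces of small value

In this subsection $L$ is a linear subspace of dimension $k$, and $Q$ is the orthogonal projection onto $L^\perp$. We use the formula
$$d(x,L)=\max\{\langle v,x\rangle:v\in L^\perp,\ \gamma^\circ(v)\le1\}.$$
We say that $L$ has *type* $\sigma$ if $\|Q(J+\sigma I)\|_F\le k^{0.45}$. In particular, $L_\sigma$ has type $\sigma$.

**Lemma 6** *For large $k$ we have $\min_t\|Q(J-tI)\|_*\le\Delta f(L)+1$. If $f(L)\le4$, then $L$ has type $+1$ or $-1$.*

Proof: Let $s$ be the minimum. By duality of the trace and operator norms, there is $U$ with $\|U\|\le1$, $\operatorname{tr}(U^TQ)=0$ and $\operatorname{tr}(U^TQJ)=s$. Replace $U$ by $QU$. Then $U$ maps into $L^\perp$, $\operatorname{tr}U=0$ and $\operatorname{tr}(U^TJ)=s$. By Lemma 5(a),
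$$\mathbf E\langle Ub_j,a_j\rangle=\operatorname{tr}\big(U^T(J+\rho I)W\big)=s+o(1).$$
If $j$ is regular for $U$, then $\gamma^\circ(Ub_j)\le\Delta$, so $\langle Ub_j,a_j\rangle\le\Delta\,d(a_j,L)$. The other indices contribute at most $2k^{-7}\cdot4k/\theta=o(1)$ to the average. This proves the first assertion.

Now let $f(L)\le4$, so that $s\le5\Delta$. Let $G=Q(J-tI)$ attain the minimum. From $G(J+tI)=(1-t^2)Q$ we get $k|1-t^2|\le s(1+|t|)/\theta$. Hence, for some sign $\sigma$,
$$|t+\sigma|\le\frac s{k\theta}=O(k^{-1/6}\log k).$$
Also $\|G\|_F^2\le\|G\|_*\|G\|=O(k^{5/6}\log k)$. Therefore $\|Q(J+\sigma I)\|_F\le\|G\|_F+|t+\sigma|\sqrt k\le k^{0.45}$. QED

The next lemma says that moving a subspace away from certain points of $L_\sigma$ adds the whole displacement to the cost $1-\sigma\rho$. Put $p_\pm=e_1\pm e_{k+1}$.

**Lemma 7** *Let $f(L)\le4$, let $L$ have type $\sigma$, and let $p$ be one of $e_{k+1},\dots,e_{2k},p_+,p_-$. Put $c_j=\langle p,b_j\rangle$. Then $\mathbf E|c_j|=1+o(1)$ and*
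$$\mathbf E\big[\,|c_j|\,d(a_j,L)\big]\ge1-\sigma\rho+d\big((J+\sigma I)p,L\big)-o(1).$$

Proof: Either $|c_j|=1$ or $|c_j|=1\pm\xi_{j1}\eta_{j1}$. So $|c_j|\le2$, and Lemma 5(a) gives the first assertion.

Choose $v\in L^\perp$ with $\gamma^\circ(v)\le1$ and $\langle v,(J+\sigma I)p\rangle=d((J+\sigma I)p,L)$. With $s_j=\operatorname{sign}c_j$, define
$$\kappa_j=\sigma+s_j\langle v,b_j\rangle\in[-2,2],\qquad u_j=s_jv-\frac{\kappa_j}{k}\,Qb_j\in L^\perp .$$
For all $j$ we have $\gamma^\circ(u_j)\le5$. If $j$ is regular for $Q$, then $\operatorname{tr}Q=k$ gives
$$|\langle u_j,b_j\rangle+\sigma|\le2\Delta/k,\qquad\gamma^\circ(u_j)\le1+2\Delta/k .$$
The other indices form a fraction of at most $2k^{-7}$. Since $\gamma(a_j)=O(k)$ and $f(L)\le4$, it follows that
$$\mathbf E\big[|c_j|\langle u_j,a_j\rangle\big]\le\mathbf E\big[|c_j|\,d(a_j,L)\big]+o(1).$$

By (3) and $\mathbf E\,c_jb_j=Wp$, the left side equals
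$$\langle v,(J+\sigma I)Wp\rangle\;-\;\frac1k\,\mathbf E\big[|c_j|\kappa_j\langle b_j,Q(J+\sigma I)b_j\rangle\big]\;+\;(\rho-\sigma)\,\mathbf E\big[|c_j|\langle u_j,b_j\rangle\big].$$
The first term is $d((J+\sigma I)p,L)+o(1)$, by (2) and Lemma 5(a). The second has absolute value at most $8k^{-0.05}$, because $|b_j|=\sqrt{2k}$ and $\mathbf E|Q(J+\sigma I)b_j|^2\le2k^{0.9}$. The third is $1-\sigma\rho+o(1)$. QED

We must also rule out that $L$ cheaply absorbs the direction in which it is displaced.

**Lemma 8** *Let $\Theta=\operatorname{diag}(\theta_1,\theta,\dots,\theta)$, let $f(L)\le4$, and let $1\le i\le k$. Then there is $v\in L^\perp$ with*
$$\gamma^\circ(v)=1,\qquad|v_1|\le30\,\theta_1,\qquad|v_1|+|v_{k+i}|\ge1-o(1).$$

Proof: For $y\in\mathbb R^k$, write $(y,0)=\sum_jt_jb_j$ with $\sum_j|t_j|=\gamma(y,0)$. Since $\sum_jt_j\eta_j=0$ and $|\xi_j|=|\eta_j|$, Lemma 5(b) gives
$$|y|^2=\sum_{j\ne l}t_jt_l\big(\langle\xi_j,\xi_l\rangle-\langle\eta_j,\eta_l\rangle\big)\le2\Delta\,\gamma(y,0)^2. \tag{6}$$

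Let $F$ be the span of the $k-1$ vectors $e_{k+l}$, $l\ne i$. By Theorem 1 for the norm $\gamma^\circ$, there is a unit vector $v=(v',v'')\in L^\perp$ at distance $1$ from $F$. We have $\mathbf E|\langle v,Jb_j\rangle|\le f(L)+\rho\le5$, so $|J^Tv|\le30$ by Lemma 5(a). As $J^Tv=(\Theta v'',\Theta^{-1}v')$, this yields
$$|v_1|\le30\theta_1,\qquad|v'-v_1e_1|\le30\theta .$$

By (6), the functional $(y,0)\mapsto\langle v'-v_1e_1,y\rangle$ has norm at most $\delta=30\theta\sqrt{2\Delta}=o(1)$ with respect to $\gamma$. Extend it to $\tilde v\in\mathbb R^{2k}$ with $\gamma^\circ(\tilde v)\le\delta$. Then $|\tilde v|\le6\delta$ by (2), and
$$v-\tilde v-v_1e_1-(v_{k+i}-\tilde v_{k+i})e_{k+i}\in F .$$
All coordinate vectors have dual norm $1$. Hence $1\le|v_1|+|v_{k+i}|+7\delta$. QED

### 5.3 The forbidden sets

**Theorem 6** *Consider the location of $k$-flats in $\mathbb R^{2k}$ with block norms and equal weights, where $k$ may be arbitrarily large.*

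1. *For both objectives the bound $h_T\le2h_R+h^*$ is sharp, even if $R$ is a union of $k$ disjoint balls of the norm.*
2. *For the center problem the bound $h_T\le h_R+2h^*$ is sharp, even if $R$ is a single ball of the norm.*

Proof: Given $r,\varepsilon\in(0,1)$, put $\rho=(1-r)/(1+r)$ and let $k$ be sufficiently large. We construct blocked instances with $h^*\le1-\rho$ and $h_R\le1+\rho$. They will satisfy $h_T\ge3+\rho-\varepsilon$ in part 1 and $h_T\ge3-\rho-\varepsilon$ in part 2. Dividing the weights by $1+\rho$ then proves the theorem.

The bound on $h^*$ follows from (4). Flats of value greater than $4$ play no role. So let $L'$ be a flat with $h(L')\le4$, and let $L$ be its direction space. By (5), the lemmas of Section 5.2 apply to $L$.

ad 1. Take $\Theta=\theta I$ and $\lambda=10/\varepsilon$. Put
$$P_i^\pm=(J\pm I)e_{k+i}=e_i/\theta\pm e_{k+i},\qquad R=\bigcup_{i=1}^k(\lambda P_i^++5B).$$
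The balls are disjoint, because $B\subseteq[-1,1]^{2k}$ and $\lambda/\theta>10$.

Suppose that $L$ has type $+1$. Then $\sum_i|QP_i^+|^2\le k^{0.9}$, so $d(P_i^+,L)\le6k^{-0.05}$ for some $i$. By (5), $d(\lambda P_i^+,L')<5$. Thus $L'$ is infeasible.

Suppose that $L$ has type $-1$. Lemmas 7 and 8 give, for every $i$,
$$h(L')\ge1+\rho+d(P_i^-,L)-o(1), \tag{7}$$
$$d(P_i^+,L)+d(P_i^-,L)\ge2\,d(e_{k+i},L)\ge2-o(1).$$
If $L'$ meets $R$, then $d(P_i^+,L)\le9/\lambda=0.9\varepsilon$ for some $i$, by (5). Hence $h(L')>3+\rho-\varepsilon$.

It follows that every tangent has value greater than $3+\rho-\varepsilon$. The subspace $L_{-1}$ has type $-1$ and value at most $1+\rho$. So it misses $R$, and $h_R\le1+\rho$. Finally, by (7) an unrestricted optimum cannot have type $-1$. It is therefore infeasible, and the instance is blocked.

ad 2. Take $\Theta=\operatorname{diag}(1,\theta,\dots,\theta)$, $\lambda=20/\varepsilon$ and
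$$R=\lambda p_++(\lambda-5)B .$$
Now $(J+\sigma I)p_\sigma=2\sigma p_\sigma$. If $L$ has type $\sigma$, Lemma 7 gives
$$g(L')\ge1-\sigma\rho+2\,d(p_\sigma,L)-o(1). \tag{8}$$
Since $\max_\pm|\langle v,p_\pm\rangle|=|v_1|+|v_{k+1}|$, Lemma 8 with $i=1$ gives
$$\max\{d(p_+,L),\,d(p_-,L)\}\ge1-o(1). \tag{9}$$

If $L'$ is an unrestricted optimum, then (8) forces $\sigma=+1$ and $d(p_+,L)=o(1)$. By (5), $L'$ meets $\operatorname{int}(R)$, so the instance is blocked.

The vector $p_+/2$ lies in $L_{-1}^\perp$ and has dual norm at most $1$. Thus $d(\lambda p_+,L_{-1})\ge\lambda$. So $L_{-1}$ is feasible, and $h_R\le1+\rho$.

If $L'$ is a tangent, then $d(\lambda p_+,L')=\lambda-5$. By (5),
$$1-9/\lambda\le d(p_+,L)\le1-1/\lambda .$$
For large $k$, (9) now forces $d(p_-,L)\ge1-o(1)$. For either type, (8) gives $g(L')\ge3-\rho-\varepsilon$. QED

## 6 Extensions

The same instance shows how far the level sets of $h$ can be from being connected.

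**Theorem 7** *For both objectives the following hold.*

1. *Any two $k$-flats in $\mathbb R^n$ of value at most $1$ are joined by a path of $k$-flats of value at most $\sqrt{2n}$. For a Euclidean norm the bound is $\sqrt2$.*
2. *For large $k$ there is an instance with a block norm on $\mathbb R^{2k}$ and two $k$-flats of value at most $1$, such that every path of $k$-flats between them reaches a value of at least $(k-1)/(\sqrt k\log k)$.*

Proof:

ad 1. In the Euclidean case write the flats as $L_i=\{x:G_ix=c_i\}$, $i=0,1$, where $G_i$ has $n-k$ orthonormal rows. By the singular value decomposition we may assume that $G_0G_1^T$ is diagonal and nonnegative. Interpolate $G_t$ and $c_t$ linearly. All eigenvalues of $G_tG_t^T$ are then at least $(1-t)^2+t^2$. So $L(t)=\{x:G_tx=c_t\}$ is a $k$-flat, and
$$h(L(t))\le\frac{(1-t)h(L_0)+t\,h(L_1)}{\sqrt{(1-t)^2+t^2}}\le\sqrt2 .$$
By John's theorem, every norm on $\mathbb R^n$ is within a factor $\sqrt n$ of a Euclidean norm.

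ad 2. Take $\Theta=I$ and $\rho=0$ in Section 5.1, so that $J$ is an orthogonal reflection. Along a path from $L_{+1}$ to $L_{-1}$, the number $\operatorname{tr}(QJ)$ of the direction space runs continuously from $-k$ to $k$. Where it vanishes, we have for all $t$
$$\|Q(J-tI)\|_*\ge\operatorname{tr}\big(Q(J-tI)J\big)=k .$$
By Lemma 6 and (5), the value there is at least $(k-1)/\Delta$. QED

By part 1 and Lemma 1, blocked Euclidean instances satisfy $h_T\le\sqrt2\,h_R$ for all $n$ and $k$.

Two questions remain open.

- Theorem 6 needs flats of large dimension and codimension. We do not know the exact factors for fixed $n$ and $1\le k\le n-2$, for instance for lines in $\mathbb R^3$.
- Theorem 3 gives the factor of each individual norm for hyperplanes. We have no such formula for flats of higher codimension.

## References

[BC06] M. Baronti and E. Casini. Characterizations of inner product spaces by orthogonal vectors. *Journal of Function Spaces and Applications*, 4:1–6, 2006.

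[BJS02] J. Brimberg, H. Juel, and A. Schöbel. Linear facility location in three dimensions – models and solution methods. *Operations Research*, 50:1050–1057, 2002.

[Cel69] A. Cellina. Approximation of set valued functions and fixed point theorems. *Annali di Matematica Pura ed Applicata*, 82:17–24, 1969.

[GL90] J. Gao and K.-S. Lau. On the geometry of spheres in normed linear spaces. *Journal of the Australian Mathematical Society, Series A*, 48:101–112, 1990.

[Glu81] E.D. Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. *Functional Analysis and Its Applications*, 15:57–58, 1981.

[HN95] H.W. Hamacher and S. Nickel. Restricted planar location problems and applications. *Naval Research Logistics*, 42:967–992, 1995.

[JW06] D. Ji and S. Wu. Quantitative characterization of the difference between Birkhoff orthogonality and isosceles orthogonality. *Journal of Mathematical Analysis and Applications*, 323:1–7, 2006.

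[Kat76] T. Kato. *Perturbation Theory for Linear Operators.* Springer, second edition, 1976.

[KSSW00] V.M. Kadets, R.V. Shvidkoy, G.G. Sirotkin, and D. Werner. Banach spaces with the Daugavet property. *Transactions of the American Mathematical Society*, 352:855–873, 2000.

[OO13] T. Oikhberg and M.I. Ostrovskii. Dependence of Kolmogorov widths on the ambient space. *Journal of Mathematical Physics, Analysis, Geometry*, 9:25–50, 2013. arXiv:1205.0095.

[RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

[Sch99a] A. Schöbel. Solving restricted line location problems via a dual interpretation. *Discrete Applied Mathematics*, 93:109–125, 1999.

[Sch99b] A. Schöbel. *Locating Lines and Hyperplanes: Theory and Algorithms.* Kluwer, 1999.

[Sch03] A. Schöbel. Anchored hyperplane location problems. *Discrete & Computational Geometry*, 29:229–238, 2003.
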